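# Spurious critical points in low order-value fitting: a comparison with ℓ₁ regression and sharp outlier thresholds for Gaussian and polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local algorithms for low order-value optimization fit a model with $n$ parameters to the best $q$ of $m$ observations, but are only guaranteed to find critical points. We ask when every critical point is the true parameter, whatever values the outliers take, if the other observations are exact. For unconstrained linear models, we prove that this happens only if $\ell_1$ regression also recovers the true parameter. This holds for every $q$ and every smooth even convex loss that vanishes only at zero. A first-order version holds for nonlinear models with convex constraints. We then obtain two sharp thresholds for the quadratic loss, with as many observations discarded as outliers are allowed. For Gaussian designs with $m/n$ large, the tolerated fraction of outliers is an explicit constant $\beta_*\approx0.122$, against $0.239$ for $\ell_1$ regression. For polynomials on sufficiently many equispaced nodes, with equidistributed outliers, it is $(1+o(1))(\ln n/n)^2$ as $n\to\infty$, against $1/2$. Above both thresholds, the outliers can be chosen so that the least squares solution is itself a wrong local minimizer.

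**Keywords:** Low order-value optimization, critical points, outliers, least trimmed squares, $\ell_1$ regression.

**Mathematics Subject Classification:** 90C26, 90C30, 65K05, 62J05, 62F35.

## 1 Introduction

The low order-value optimization (LOVO) problem [2] consists of minimizing the sum of the $q$ smallest among $m$ given functions. When each function measures the error of a model at one observation, the fit ignores $m-q$ observations. For linear models and quadratic errors, global minimizers are the least trimmed squares estimators [12].

In [1], Álvarez, Birgin, and Martínez introduced regularized algorithms for this problem. The algorithms stop at strongly critical points, and their limit points are weakly critical. In the experiments of [1], they identified the outliers in polynomial models, starting from the least squares solution, and in a constrained nonlinear model. The theory, however, only promises criticality. This raises a question: *which sets of outliers is a critical point guaranteed to reject, and can it ever reject a set that defeats $\ell_1$ regression?* Global LOVO solutions can do so, which is a reason for accepting a nonconvex problem in place of a linear program.

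We answer this question for arbitrary outlier values, with the remaining observations exact.

1. If a set of outliers can give the $\ell_1$ objective a feasible descent direction at the true parameter, then it can give the LOVO problem a wrong local minimizer. This holds for smooth models, convex constraints, every $q$, and every smooth even convex loss that vanishes only at zero. For unconstrained linear models, the absence of wrong weakly critical points implies exact $\ell_1$ recovery.

2. Consider the quadratic loss, a Gaussian design with $m/n$ large, and at most $m-q=\lfloor\beta m\rfloor$ outliers in arbitrary positions. With high probability, wrong critical points are impossible if $\beta<\beta_*$ and possible if $\beta>\beta_*$. The constant $\beta_*\in(1/10,1/8)$ is explicit.

3. Consider the quadratic loss and polynomials with $n$ coefficients on $m\to\infty$ equispaced nodes. Let each observation be an outlier with probability $\beta$, as in [1, §5.2], and let $m-q$ be the number of outliers. The threshold is then asymptotic to $(\ln n/n)^2$, whereas $\ell_1$ regression tolerates every $\beta<1/2$.

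The closest earlier work concerns the concentration step [13], which refits least squares to the $q$ best observations. Bhatia, Jain, and Kar [4] proved that, for Gaussian designs, this iteration recovers the true parameter when $\beta<1/65$. This is the largest explicit constant that we know for this iteration from an arbitrary initial point. Our second result raises it to its exact value. Other sufficient conditions are given in [14, 18], and failures of concentration algorithms are studied in [9].

For $\ell_1$ regression, exact recovery criteria are classical; see, for example, [3]. Its Gaussian threshold $0.239$ is due to Dwork, McSherry, and Talwar [6] (see also [11]), and polynomial regression with outliers in random positions is treated in [10]. In sparse approximation, success of $\ell_1$ minimization for all vectors of a given sparsity implies success of the *global* minimization of many nonconvex measures [8]. Our first result goes in the opposite direction for critical points. Its nearest analogue is Tropp's theorem that the exact recovery condition for orthogonal matching pursuit also suffices for $\ell_1$ minimization [16]. The use of least squares residuals as an $\ell_1$ dual certificate, which underlies our proof, appears in [7].

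Section 2 contains the definitions and three lemmas. Section 3 proves the comparison with $\ell_1$ regression. Sections 4 and 5 deal with Gaussian and polynomial models. Section 6 presents conclusions and open questions.

**Notation.** $\|\cdot\|$ is the Euclidean norm. For $O\subset\{1,\dots,m\}$, $O^c$ is its complement and $A_O$ consists of the rows of $A$ indexed by $O$. The symbol $|\cdot|$ also denotes cardinality and Lebesgue measure.

## 2 Problem definition and preliminaries

Let $h_1,\dots,h_m$ be the model, $x^*\in\mathbb R^n$ the true parameter, $y\in\mathbb R^m$ the data, and $\rho$ the loss.

**Assumption A1.** *The set $\Omega\subset\mathbb R^n$ is closed and convex and contains $x^*$. The functions $h_i$ are continuously differentiable on an open set containing $\Omega$. The function $\rho:\mathbb R\to[0,\infty)$ is even, convex, and continuously differentiable, and vanishes exactly at zero.*

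Thus $\rho'$ is continuous, odd, nondecreasing, and positive on $(0,\infty)$. We denote by $A$ the matrix with rows $a_i^T=\nabla h_i(x^*)^T$. For $1\le q\le m$, we set $N=m-q$ and
$$f_i(x)=\rho(h_i(x)-y_i),\qquad F_C(x)=\sum_{i\in C}f_i(x),\qquad S_q(x)=\min_{|C|=q}F_C(x).$$
The LOVO fitting problem is
$$\text{Minimize } S_q(x)\ \text{ subject to } x\in\Omega. \tag{1}$$

A set $C$ with $|C|=q$ is *active* at $x$ if $F_C(x)=S_q(x)$. As in [1, 2], $x\in\Omega$ is *weakly critical* if
$$\nabla F_C(x)^T(z-x)\ge0\quad\text{for all }z\in\Omega$$
holds for some active $C$. It is *strongly critical* if this holds for every active $C$. Local minimizers are strongly critical [1, Thm. 2.1], so the algorithms of [1] stop at once when started at one.

The data are *$O$-corrupted* if $y_i=h_i(x^*)$ for all $i\notin O$. The indices in $O$ are the outliers, and the others are the inliers. If $|O|\le N$, then $S_q(x^*)=0$. A critical point different from $x^*$ is called *spurious*.

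We recall the criterion for $\ell_1$ regression.

**Proposition 2.1.** *Let $h_i(x)=a_i^Tx$. The point $x^*$ is the unique minimizer of $\|Ax-y\|_1$ over $\mathbb R^n$ for all $O$-corrupted data if and only if*
$$\|A_Od\|_1<\|A_{O^c}d\|_1\quad\text{for all }d\ne0. \tag{2}$$

*Proof.* We have $\|A(x^*+d)-y\|_1-\|Ax^*-y\|_1\ge\|A_{O^c}d\|_1-\|A_Od\|_1$, with equality when $y_O=A_O(x^*+d)$. □

The rest of this section concerns linear least squares.

**Assumption A2.** *We have $h_i(x)=a_i^Tx$ for all $i$, and $\rho(r)=r^2/2$.*

The first lemma will be used to exclude spurious points. It allows noise in the inliers.

**Lemma 2.1.** *Suppose that Assumption A2 holds, $|O|=N$, and $|y_i-a_i^Tx^*|\le\omega$ for $i\notin O$. Let $C$ be active at $x$, and define*
$$u=A(x-x^*),\qquad K=C\setminus O,\qquad P=C\cap O,\qquad D=(C\cup O)^c.$$
*Let $t=\min_{i\in D}|u_i|$, with $t=0$ if $D$ is empty. Then $|D|=|P|$ and*
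$$\nabla F_C(x)^T(x-x^*)\ge\sum_{i\in K}u_i^2-t\sum_{i\in P}|u_i|-\omega\|u\|_1. \tag{3}$$

*Proof.* We have $|D|=m-q-(N-|P|)=|P|$. With $r=Ax-y$, the left-hand side of (3) equals $\sum_{i\in C}r_iu_i$. For $i\in K$, we have $|r_i-u_i|\le\omega$. For $i\in P$, since $C$ is active, $|r_i|\le\min_{j\in D}|r_j|\le t+\omega$. □

The next two lemmas will be used to construct spurious points. We say that an index set $J$ is a *circuit* if $|J|=n+1$ and every $n$ rows of $A_J$ are linearly independent.

**Lemma 2.2.** *Suppose that Assumption A2 holds, $\Omega=\mathbb R^n$, $J$ is a circuit, and $q\le m-n-1$. Let $\bar x$ be a local minimizer of the LOVO problem formed by the observations outside $J$, with the same $q$. Then $y_J$ can be chosen so that $\bar x$ is both a local minimizer of (1) and the least squares solution for all $m$ observations.*

*Proof.* Choosing $y_J$ amounts to choosing the part $r_J$ of $r=A\bar x-y$. The map $A_J^T$ is onto, and its kernel is spanned by a vector $v$ with no zero entries. Choose $r_J$ so that $A^Tr=0$. Then add a multiple of $v$ large enough that every entry of $r_J$ exceeds all entries of $r_{J^c}$ in absolute value. Now $\bar x$ is the least squares solution, and the observations in $J$ do not affect $S_q$ near $\bar x$. □

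**Lemma 2.3.** *Suppose that Assumption A2 holds and $\Omega=\mathbb R^n$. Let $K,P,D,J$ be a partition of $\{1,\dots,m\}$ such that $|K|+|P|=q$ and $J$ is a circuit. Let $u=Ad$ with $d\ne0$, and let $0\le\lambda<t$. Suppose that $|u_i|<t$ on $K$, $|u_i|\ge t$ on $D$, and*
$$\Big|\sum_{i\in K}u_i\,a_i^Tp\Big|\le\lambda\sum_{i\in P}|a_i^Tp|\quad\text{for all }p\in\mathbb R^n. \tag{4}$$
*Then, for every $R>0$, there are $(P\cup J)$-corrupted data whose least squares solution is a local minimizer of (1) at distance $R$ from $x^*$.*

*Proof.* Scaling $d$, $t$, and $\lambda$, we may assume that $\|d\|=R$. The right-hand side of (4) is the support function of the compact convex set $\{A_P^Tr_P:\|r_P\|_\infty\le\lambda\}$. Hence there is $r_P$ with $\|r_P\|_\infty\le\lambda$ and $A_K^Tu_K+A_P^Tr_P=0$.

Set $\bar x=x^*+d$ and $y_P=A_P\bar x-r_P$. In the problem without $J$, the set $K\cup P$ is the only active set at $\bar x$, and the convex function $F_{K\cup P}$ has zero gradient there. So $\bar x$ is a local minimizer of that problem, and Lemma 2.2 applies. □

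## 3 Comparison with ℓ₁ regression

In this section, we consider sets $O$ for which
$$\|A_O(z-x^*)\|_1>\|A_{O^c}(z-x^*)\|_1\quad\text{for some }z\in\Omega. \tag{5}$$
Condition (5) says that, for some $O$-corrupted data, $\sum_i|h_i(x)-y_i|$ has a negative derivative at $x^*$ along a feasible direction.

The proof below replaces the outliers by a force of constant size $\tau$ and lets the inliers balance it. Condition (5) implies that some retained inlier must exert a force larger than $\tau$. Outliers that exert the force $\tau$ then have smaller residuals than that inlier, so they are retained too.

**Theorem 3.1.** *Suppose that Assumption A1 and (5) hold. Then, for every $q\in\{1,\dots,m\}$, there are $O$-corrupted data for which (1) has a local minimizer $\bar x\ne x^*$.*

*Proof.* Let $k=|O|$ and $u_i(x)=h_i(x)-h_i(x^*)$. Let $T(x)$ be the sum of the $q-k$ smallest numbers among $\rho(u_i(x))$, $i\notin O$, with $T=0$ if $q\le k$. For $i\in O$, choose $\sigma_i\in\{-1,1\}$ such that $\sigma_ia_i^T(z-x^*)\ge0$. By (5) and continuity, there is $\eta>0$ such that
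$$\sum_{i\in O}\sigma_i\nabla h_i(x)^T(z-x)>\Lambda(x):=\sum_{i\notin O}|\nabla h_i(x)^T(z-x)| \tag{6}$$
for all $x$ in $B=\{x\in\Omega:\|x-x^*\|\le\eta\}$. Since $z\neq x^*$, the set $B$ contains points other than $x^*$.

Suppose first that $T(\bar x)=0$ for some $\bar x\in B\setminus\{x^*\}$. Taking $y_i=h_i(\bar x)$ for $i\in O$ gives $S_q(\bar x)=0$, and we are done.

Suppose now that $T>0$ on $B\setminus\{x^*\}$. In particular, $q>k$. For $\tau>0$, let $\bar x$ minimize
$$\Phi(x)=T(x)-\tau\sum_{i\in O}\sigma_iu_i(x)$$
over $B$. Since $\Phi(\bar x)\le\Phi(x^*)=0$, we have $T(\bar x)\to0$ as $\tau\to0$. By compactness, $\bar x\to x^*$. Fix $\tau$ such that $\|\bar x-x^*\|<\eta$.

Let $K\subset O^c$ be a set of $q-k$ indices that attains $T(\bar x)$, and let $t=\max_{i\in K}|u_i(\bar x)|$. Replacing $T$ by $\sum_{i\in K}\rho(u_i)$ in $\Phi$ gives a smooth function that majorizes $\Phi$ and agrees with it at $\bar x$. So $\bar x$ also minimizes this function over $B$, and its derivative along $z-\bar x$ is nonnegative. Together with (6), this gives
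$$\rho'(t)\Lambda(\bar x)\ge\sum_{i\in K}\rho'(u_i(\bar x))\nabla h_i(\bar x)^T(z-\bar x)\ge\tau\sum_{i\in O}\sigma_i\nabla h_i(\bar x)^T(z-\bar x)>\tau\Lambda(\bar x).$$
Therefore $\rho'(t)>\tau$. It follows that $t>0$, that $\bar x\ne x^*$, and that $\rho'(r)=\tau$ for some $r\in(0,t)$. Define
$$y_i=h_i(\bar x)+\sigma_ir\quad\text{for }i\in O. \tag{7}$$

At $\bar x$, each outlier has loss $\rho(r)$, which is less than the $(q-k)$th smallest inlier loss $\rho(t)$. Hence $S_q=T+\sum_{i\in O}f_i$ near $\bar x$. By the convexity of $\rho$,
$$f_i(x)\ge f_i(\bar x)-\tau\sigma_i\big(u_i(x)-u_i(\bar x)\big)\quad\text{for }i\in O.$$
Thus $S_q(x)-S_q(\bar x)\ge\Phi(x)-\Phi(\bar x)\ge0$ for all $x\in\Omega$ near $\bar x$. □

**Remark.** The point $\bar x$ is constructed near $x^*$. Under Assumption A2 with $\Omega=\mathbb R^n$, scaling $y-Ax^*$ moves it to any prescribed distance.

**Remark.** The right-hand side of (5) cannot be multiplied by a constant smaller than one. Under Assumption A2, take $n=1$, $|O|=N$, $a_i=b>0$ on $O$, and $a_i=1$ on the other $q$ indices. By Lemma 2.1, there are no spurious weakly critical points if $q-N>Nb$. Subject to this inequality, the ratio $\|A_O\|_1/\|A_{O^c}\|_1=Nb/q$ can be arbitrarily close to one.

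For unconstrained linear models, we also obtain uniqueness of the $\ell_1$ solution.

**Theorem 3.2.** *Suppose that Assumption A1 holds, $\Omega=\mathbb R^n$, and $h_i(x)=a_i^Tx$. Fix $q$ and $O$. If (1) has no spurious weakly critical point for any $O$-corrupted data, then $x^*$ is the unique minimizer of $\|Ax-y\|_1$ for all such data.*

*Proof.* Suppose that $d\ne0$ violates (2). We repeat the construction of Theorem 3.1 with $z=x^*+d$ and $\eta=1$, without using (6). The case in which $T$ vanishes at a point of $B\setminus\{x^*\}$ is unchanged.

In the other case, $A_{O^c}d\ne0$. The smooth majorant of $\Phi$ now has zero gradient at $\bar x$. Multiplying this gradient by $d$ gives
$$\rho'(t)\|A_{O^c}d\|_1\ge\tau\|A_Od\|_1\ge\tau\|A_{O^c}d\|_1.$$
Hence $\bar x\ne x^*$, and $\rho'(r)=\tau$ for some $r\in(0,t]$. With the data (7), the set $K\cup O$ is active at $\bar x$ and $\nabla F_{K\cup O}(\bar x)=0$, a contradiction. The result follows from Proposition 2.1. □

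One might hope that the least squares initial point used in [1] avoids spurious points. In the worst case, it gains at most $n+1$ outliers over $\ell_1$ regression.

**Corollary 3.1.** *Suppose that Assumption A2 holds, $\Omega=\mathbb R^n$, every $n$ rows of $A$ are linearly independent, and $N\ge n+1$. Suppose that Algorithm 3.1 of [1], started at the least squares solution, stops at or converges to $x^*$ for all data with at most $N$ outliers. Then $x^*$ is the unique $\ell_1$ solution for all data with at most $N-n-1$ outliers.*

*Proof.* Otherwise, some $d\ne0$ violates (2) for a set $O$ with $|O|\le N-n-1$. Choose a circuit $J\subset O^c$. Since $A_Jd\ne0$, the observations outside $J$ satisfy (5). Theorem 3.1 and Lemma 2.2 give $(O\cup J)$-corrupted data for which the algorithm stops at its initial point $\bar x\ne x^*$. □

## 4 Outlier threshold for the Gaussian case

In this section, the entries of $A$ are independent standard normal variables. Let $g$ be such a variable and $\varphi$ its density. For $0<p\le1$, define $\xi(p)\ge0$ by $\mathbb P(|g|>\xi(p))=p$. Then
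$$\int_0^p\xi=2\varphi(\xi(p)),\qquad\int_p^1\xi^2=1-p-2\xi(p)\varphi(\xi(p)).$$
For $0\le a\le b\le\beta<1/2$, define $G(0,0)=0$ and
$$G(a,b)=\xi(a+b)\Big(\int_0^a\xi+\int_{a+b}^{2b}\xi\Big),\qquad H(a,b,\beta)=G(a,b)-\int_{b+\beta}^1\xi^2.$$
The threshold is the zero of
$$\Gamma(\beta)=\max_{0\le a\le\beta}H(a,\beta,\beta).$$

**Lemma 4.1.** *There is $\beta_*\in(1/10,1/8)$ such that $\Gamma<0$ on $(0,\beta_*)$ and $\Gamma>0$ on $(\beta_*,1/2)$. Moreover, $H(a,b,\beta)\le\Gamma(\beta)$ whenever $0\le a\le b\le\beta\le1/8$.*

*Proof.* Since $\xi$ is decreasing,
$$0\le G(a,b)\le\xi(b)\int_0^b\xi\le\int_0^b\xi^2\le1. \tag{8}$$
In particular, $G$, $H$, and $\Gamma$ are continuous. The function
$$\kappa(p)=-\frac{p\,\xi'(p)}{\xi(p)}=\frac{p}{2\xi(p)\varphi(\xi(p))}$$
is increasing, because the Mills ratio $\mathbb P(g>s)/\varphi(s)$ is decreasing in $s$. Tables of the normal distribution give $\kappa(1/5)<0.45$, $\kappa(1/4)<0.53$, and $1<\xi(1/4)<\sqrt2$.

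Fix $\theta\in[0,1]$. We have
$$G(\theta b,b)=b\,\xi((1+\theta)b)\int_{[0,\theta]\cup[1+\theta,2]}\xi(bs)\,ds.$$
Therefore, for $0<b\le\beta\le1/8$,
$$b\,\frac{d}{db}H(\theta b,b,\beta)\ge\big(1-2\kappa(2b)\big)G(\theta b,b)+b\,\xi(b+\beta)^2.$$
If $b\le1/10$, both terms are positive. If $b>1/10$, their sum is at least $-0.06+0.1$. So $H(\theta b,b,\beta)$ is strictly increasing in $b$. It is also increasing in $\beta$. This proves the last assertion and shows that $\Gamma$ is strictly increasing on $(0,1/8]$. By (8),
$$\Gamma(1/10)\le\xi(1/10)\int_0^{1/10}\xi-\int_{1/5}^1\xi^2<0.340-0.350<0.$$

For $\beta\ge1/8$, put $t=\xi(2\beta)<\sqrt2$. Then
$$\frac{H(\beta,\beta,\beta)}t=\int_0^\beta\xi-\frac1t\int_0^t2s^2\varphi(s)\,ds.$$
This expression increases with $\beta$, because $s^2\varphi(s)$ increases on $[0,\sqrt2]$. At $\beta=1/8$, it exceeds $0.245-0.241>0$. Hence $\Gamma>0$ on $[1/8,1/2)$. □

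Numerical evaluation of $\Gamma$ gives $\beta_*\approx0.122$. This value is not used in the proofs.

We say that $A$ is *$\eta$-regular* if, for all unit vectors $d$ and all $s\ge0$,
$$\Big|\frac{|\{i:|a_i^Td|>s\}|}m-\mathbb P(|g|>s)\Big|\le\eta\quad\text{and}\quad\Big|\frac{\|Ad\|^2}m-1\Big|\le\eta.$$
For each $\eta>0$, there are $c_1,c_2>0$ such that $A$ is $\eta$-regular with probability at least $1-c_1e^{-c_2m}$ whenever $m\ge c_1n$. The first property follows from the Vapnik–Chervonenkis law of large numbers [17, Thm. 8.3.23], applied to unions of two half-spaces, and the bounded differences inequality. The second follows from [17, Thm. 4.6.1].

For a unit vector $d$, let $U_d(p)$ be the $\lceil pm\rceil$th largest of the numbers $|a_i^Td|$. As $\eta\to0$,
$$U_d\to\xi\quad\text{uniformly on compact subsets of }(0,1)\text{ and in }L^2(0,1), \tag{9}$$
uniformly over $\eta$-regular matrices and unit vectors. Indeed, along any sequence with $\eta\to0$, the first property gives locally uniform convergence. The second gives convergence of the $L^2$ norms, and these two facts imply convergence in $L^2$.

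**Theorem 4.1.** *Suppose that Assumption A2 holds. Fix $\beta\in(0,1/2)$ with $\beta\ne\beta_*$, and let $N=\lfloor\beta m\rfloor$. There are $c,c_1,c_2>0$, depending only on $\beta$, such that the following holds with probability at least $1-c_1e^{-c_2m}$ when $m\ge c_1n$.*

*(a) Let $\beta<\beta_*$. For all $x^*$, $y$, and $\omega\ge0$ such that $|y_i-a_i^Tx^*|\le\omega$ for all but at most $N$ indices, all $x$, and all $C$ active at $x$,*
$$\nabla F_C(x)^T(x-x^*)\ge m\|x-x^*\|\big(c\|x-x^*\|-2\omega\big). \tag{10}$$
*In particular, for every closed convex $\Omega$ containing $x^*$, every weakly critical point satisfies $\|x-x^*\|\le2\omega/c$.*

*(b) Let $\beta>\beta_*$ and $\Omega=\mathbb R^n$. For all $x^*$ and $R>0$, there are data with at most $N$ outliers and exact inliers whose least squares solution is a local minimizer of (1) at distance $R$ from $x^*$.*

*Proof.* We assume that $A$ is $\eta$-regular, with $\eta$ and $n/m$ sufficiently small in terms of $\beta$. The *rank* of an index is its position when the numbers $|u_i|$ are sorted in decreasing order.

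(a) Enlarge the set of outliers to size $N$ and apply Lemma 2.1. The first two terms on the right-hand side of (3) are homogeneous of degree two in $u$. It is thus enough to bound them for $u=Ad$ with $\|d\|=1$.

Let $j=|P|=|D|$. Let $l$ be the largest rank in $D$, with $l=0$ if $j=0$, and put $k=\min\{l-j,j\}$. If $j>0$, then $t$ is at most the value of rank $k+j$. The set $P$ contains at most $l-j$ indices of rank at most $l$. Hence $\sum_P|u_i|$ is at most the sum of the values with ranks $1,\dots,k$ and $k+j+1,\dots,2j$. Finally, $|K|=m-N-j$. With $a=k/m$ and $b=j/m$, we obtain
$$\frac1m\Big(t\sum_P|u_i|-\sum_Ku_i^2\Big)\le U_d(a+b)\Big(\int_0^aU_d+\int_{a+b}^{2b}U_d\Big)-\int_{b+N/m}^1U_d^2,$$
where the first term on the right is zero if $b=0$.

As $\eta$ and $1/m$ tend to zero, the right-hand side approaches $H(a,b,\beta)$ uniformly. For $b$ bounded away from zero, this follows from (9). For small $b$, the first term is at most $\int_0^bU_d^2$, as in (8), and is uniformly small by (9). By Lemma 4.1, the right-hand side is eventually at most $-c$, where $c=-\Gamma(\beta)/2>0$. Since $\|Ad\|_1\le2m$, inequality (10) follows. At a weakly critical point, the left-hand side of (10) is nonpositive for some active $C$.

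(b) Choose $a\in[0,\beta]$ with $H(a,\beta,\beta)>0$. Let $u$ be the first column of $A$, and let $k=\min\{\lfloor am\rfloor,N-n-1\}$. Define the partition as follows:

- $J$ consists of the ranks $k+1,\dots,k+n+1$;
- $D$ consists of the ranks $k+n+2,\dots,k+N$;
- $P$ consists of the other ranks up to $2N-n-1$;
- $K$ consists of the remaining ranks.

Then $|P\cup J|=N$ and $|K|+|P|=q$. Let $t$ be the value of rank $k+N$. Almost surely, $J$ is a circuit and $|u_i|<t$ on $K$. It remains to verify (4).

Let $\lambda_0=\sum_Ku_i^2/\sum_P|u_i|$. By (9), as $\eta$ and $n/m$ tend to zero,
$$t\to\xi(a+\beta),\qquad\lambda_0\to\frac{\int_{2\beta}^1\xi^2}{\int_0^a\xi+\int_{a+\beta}^{2\beta}\xi}<\xi(a+\beta).$$
So $t$ is bounded and $t-\lambda_0\ge\gamma$, for some $\gamma>0$ that depends only on $\beta$. Since $|P|\ge\beta m/2$, (9) also gives
$$\sum_P|a_i^Tp|\ge c'm\|p\|\quad\text{for all }p,\qquad\text{where } c'=\frac12\int_{1-\beta/2}^1\xi.$$

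Consider the vector
$$v=\sum_Ku_ia_i-\lambda_0\sum_P\operatorname{sign}(u_i)a_i.$$
Its first coordinate is zero. The partition depends only on $u$. Hence, conditionally on $u$, the other coordinates are independent centered normal variables with variance $s^2=\sum_Ku_i^2+\lambda_0^2|P|$. By Gaussian concentration, $\|v\|\le s(\sqrt n+\eta\sqrt m)$, except with probability at most $e^{-\eta^2m/2}$. On the regularity event, $s^2\le t^2m$. Thus $\|v\|\le\gamma c'm/2$ when $\eta$ and $n/m$ are small, and
$$\Big|\sum_Ku_ia_i^Tp\Big|\le\lambda_0\sum_P|a_i^Tp|+\|v\|\|p\|\le(\lambda_0+\gamma/2)\sum_P|a_i^Tp|.$$
Lemma 2.3 completes the proof. □

Below the threshold, the sublinear complexity bound of [1] improves to linear convergence.

**Corollary 4.1.** *In the situation of Theorem 4.1(a), let $\omega=0$ and $\Omega=\mathbb R^n$. From every initial point, Algorithm 3.1 of [1] and the concentration iteration either stop at $x^*$ or converge R-linearly to it.*

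*Proof.* Both methods satisfy $S_q(x^k)-S_q(x^{k+1})\ge\mu\|\nabla F_C(x^k)\|^2$ for an active set $C$ and a constant $\mu>0$. For the first method, this follows from [1, (9) and Lemma 3.1]. For the second, we can take $\mu=1/(2\|A\|^2)$. There are at least $q$ exact observations, so
$$S_q(x)\le\tfrac12\|A(x-x^*)\|^2\le m\|x-x^*\|^2.$$
By (10),
$$S_q(x^k)-S_q(x^{k+1})\ge\mu c^2m^2\|x^k-x^*\|^2\ge\mu c^2m\,S_q(x^k).$$
Hence $S_q(x^k)$ decreases geometrically, and $\|x^k-x^*\|^2\le S_q(x^k)/(\mu c^2m^2)$. □

## 5 Outlier threshold for the polynomial case

In this section, Assumption A2 holds, $\Omega=\mathbb R^n$, and
$$a_i=(1,s_i,\dots,s_i^{n-1})^T,\qquad s_i=\frac{i-1}{m-1}.$$
We identify parameters with polynomials of degree less than $n$. Every set of $n+1$ indices is a circuit.

A sequence of sets $O_m\subset\{1,\dots,m\}$ is *equidistributed with density $\beta$* if
$$\frac1m|\{i\in O_m:s_i\in I\}|\to\beta|I|$$
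uniformly over intervals $I\subset[0,1]$. By Hoeffding's inequality and the Borel–Cantelli lemma, this holds almost surely if each index belongs to $O_m$ independently with probability $\beta$. Integration by parts gives
$$\frac1m\sum_{i\in O_m}f(s_i)\to\beta\int_0^1f,\qquad\frac1m\sum_{i\notin O_m}f(s_i)\to(1-\beta)\int_0^1f, \tag{11}$$
uniformly over any family of functions with bounded supremum norm and bounded total variation.

We use two classical inequalities for polynomials $u$ of degree less than $n$. First, expansion in Legendre polynomials and the Cauchy–Schwarz inequality give, for every interval $I$,
$$|I|\max_Iu^2\le n^2\int_Iu^2,\qquad\text{and hence}\qquad\max_{[0,1]}|u|\le n^2\int_0^1|u|. \tag{12}$$
Second, if $|u|\le t$ on a subset of $[0,1]$ of measure at least $1-\delta$, the Remez inequality [5, §5.1] gives
$$\max_{[0,1]}|u|\le t\cosh((n-1)\theta),\qquad\text{where }\cosh\theta=\frac{1+\delta}{1-\delta}. \tag{13}$$

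**Theorem 5.1.** *For every $\eta\in(0,1)$, there is $n_0$ with the following property. Fix $n\ge n_0$ and $\beta\in(0,1/2)$. Let $O_m$ be equidistributed with density $\beta$, and let $q=m-|O_m|$. Then the following holds for all sufficiently large $m$.*

*(a) If $\beta\le(1-\eta)(\ln n/n)^2$, then $x^*$ is the only weakly critical point of (1) for all $O_m$-corrupted data.*

*(b) If $\beta\ge(1+\eta)(\ln n/n)^2$, then, for every $R>0$, there are $O_m$-corrupted data whose least squares solution is a local minimizer of (1) at distance $R$ from $x^*$.*

*(c) In all cases, $x^*$ is the unique $\ell_1$ solution for all $O_m$-corrupted data.*

*Proof.* Part (c) follows from (11) and Proposition 2.1, because $\beta<1-\beta$. For the other parts, set $\delta=\beta/(1-\beta)$ and define $\theta>0$ by (13). Then $\theta=2\operatorname{artanh}\sqrt\delta$. So $\theta\ge2\sqrt\beta$, and $\theta=2\sqrt\beta\,(1+O(\beta))$ as $\beta\to0$. Below, $o(1)$ refers to $m\to\infty$ with $n$ and $\beta$ fixed, uniformly in the data.

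(a) Suppose that $x\ne x^*$ is weakly critical. Lemma 2.1 gives
$$\sum_{i\in K}u(s_i)^2\le t\sum_{i\in O_m}|u(s_i)|, \tag{14}$$
where $u$ is the polynomial $x-x^*$ and $|K|\ge m-2|O_m|$. Rescale $u$ and $t$ so that $\max_{[0,1]}|u|=1$. Then $t\le1$. For large $m$, $u$ cannot vanish on all of $K$, so $t>0$ and $D$ is nonempty. Also, $u$ is not constant: otherwise (14) would give $|K|\le|O_m|$, whereas $\beta<1/3$.

Let $E=\{s\in[0,1]:|u(s)|\le t\}$. Since $C$ is active, all inliers outside $E$ belong to $D$, and $|D|\le|O_m|$. All inliers in $E$ belong to $K$, except for at most $2n$ nodes at which $|u|=t$. Thus (11) and (14) give
$$1-|E|\le\delta+o(1),\qquad(1-\beta)\int_Eu^2\le\beta t\int_0^1|u|+o(1). \tag{15}$$
By the Remez inequality, $1/t\le e^{n\theta}$ for large $m$.

On each connected component of $E$, the maximum of $|u|$ equals $t$. Applying (12) to each component and summing, we obtain
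$$V:=\frac1{t^2}\int_Eu^2\ge\frac{|E|}{n^2}\ge\frac1{2n^2}.$$
Moreover, $\int_0^1|u|\le t\sqrt V+(1-|E|)$. Dividing the second inequality in (15) by $t^2V$ yields
$$1-\beta\le\sqrt2\,n\beta+2n^2\beta\delta\,e^{n\theta}+o(1).$$
The first two terms on the right increase with $\beta$. At $\beta=(1-\eta)(\ln n/n)^2$, their sum is
$$O\Big(\frac{\ln^2n}n+n^{2\sqrt{1-\eta}-2}\ln^4n\Big),$$
which tends to zero as $n\to\infty$. This is a contradiction when $n\ge n_0$ and $m$ is large.

(b) Let $L_j$ be the Legendre polynomial of degree $j$ with $L_j(1)=1$. The properties of $L_j$ used below can be found in [15]. Define
$$u(s)=\sum_{j=0}^{n-1}(2j+1)L_j(\cosh\theta)\,L_j\Big(\frac{2s}{1-\delta}-1\Big),\qquad\bar t=u(1-\delta).$$
By orthogonality, every polynomial $p$ of degree less than $n$ satisfies
$$\int_0^{1-\delta}up=(1-\delta)p(1). \tag{16}$$
The coefficients in the definition of $u$ are positive, and $|L_j|\le1$ on $[-1,1]$. Hence $|u|<\bar t$ on $[0,1-\delta)$, where the terms $j=0,1$ make the inequality strict. Also, $u'>0$ on $[1-\delta,1]$.

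Let $J$ consist of $n+1$ elements of $O_m$, and let $P=O_m\setminus J$. Let $D$ consist of the $|P|$ rightmost inliers, and $K$ of the other inliers. Then $|K|+|P|=q$. The leftmost node of $D$ tends to $1-\delta$, so the value $t$ of $u$ at this node tends to $\bar t$. For large $m$, we have $|u|<t$ on $K$ and $u\ge t$ on $D$.

By (11) and (16), uniformly over polynomials with $\int_0^1|p|=1$,
$$\frac1m\sum_Ku(s_i)p(s_i)\to(1-2\beta)p(1),\qquad\frac1m\sum_P|p(s_i)|\to\beta.$$
By (12), $|p(1)|\le n^2$. So (4) holds for large $m$ with $\lambda=n^2/\beta$, and $\lambda\le n^4$. By Lemma 2.3, it suffices to show that $\bar t>n^4$.

Choose $c\in(0,1)$ with $c^2\sqrt{1+\eta}>1$. The convexity of the exponential gives $\cosh\theta+c\sinh\theta\ge e^{c\theta}$. Hence, by Laplace's formula,
$$L_j(\cosh\theta)=\frac1\pi\int_0^\pi(\cosh\theta+\cos w\,\sinh\theta)^j\,dw\ge\frac{\arccos c}\pi\,e^{cj\theta}.$$
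Keeping only the terms with $cn\le j<n$ in $\bar t$, we obtain, for large $n$,
$$\bar t\ge c'n^2e^{c^2n\theta}\ge c'n^2e^{2c^2n\sqrt\beta}\ge c'n^{2+2c^2\sqrt{1+\eta}},$$
where $c'>0$ depends only on $c$. The last exponent exceeds $4$, which completes the proof. □

## 6 Conclusions

We studied which outliers are rejected by every critical point of a LOVO fitting problem. For unconstrained linear models, such a guarantee is available only where $\ell_1$ regression already has one, whichever smooth convex loss in Assumption A1 and number of discarded observations are chosen. For the quadratic loss, the tolerated fraction is about half that of $\ell_1$ regression for Gaussian designs with $m/n$ large. For polynomials with equidistributed outliers, it tends to zero as the degree grows.

These results concern worst-case outlier values. They do not conflict with the experiments of [1], in which the outliers were not chosen adversarially. Three questions remain open. The first is the threshold when the outlier values are random. The second is the Gaussian threshold for a fixed moderate ratio $m/n$. The third is whether a LOVO algorithm started at the $\ell_1$ solution can have a strictly better worst-case guarantee than that solution.

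## References

[1] G. Q. Álvarez, E. G. Birgin, and J. M. Martínez, A first-order regularized algorithm with complexity properties for the unconstrained and the convexly constrained low order-value optimization problem, manuscript, May 23, 2024.

[2] R. Andreani, J. M. Martínez, L. Martínez, and F. S. Yano, Low order-value optimization and applications, *Journal of Global Optimization* 43, pp. 1–22, 2009.

[3] L. Bako and H. Ohlsson, Analysis of a nonsmooth optimization approach to robust estimation, arXiv:1402.1899, 2014.

[4] K. Bhatia, P. Jain, and P. Kar, Robust regression via hard thresholding, *Advances in Neural Information Processing Systems* 28, 2015.

[5] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[6] C. Dwork, F. McSherry, and K. Talwar, The price of privacy and the limits of LP decoding, *Proceedings of the 39th ACM Symposium on Theory of Computing*, pp. 85–94, 2007.

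[7] J.-J. Fuchs, On sparse representations in arbitrary redundant bases, *IEEE Transactions on Information Theory* 50, pp. 1341–1344, 2004.

[8] R. Gribonval and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, *Applied and Computational Harmonic Analysis* 22, pp. 335–355, 2007.

[9] D. M. Hawkins and D. J. Olive, Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm, *Journal of the American Statistical Association* 97, pp. 136–159, 2002.

[10] D. Kane, S. Karmalkar, and E. Price, Robust polynomial regression up to the information theoretic limit, *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, pp. 391–402, 2017.

[11] S. Karmalkar and E. Price, Compressed sensing with adversarial sparse noise via L1 regression, arXiv:1809.08055, 2018.

[12] P. J. Rousseeuw, Least median of squares regression, *Journal of the American Statistical Association* 79, pp. 871–880, 1984.

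[13] P. J. Rousseeuw and K. Van Driessen, Computing LTS regression for large data sets, *Data Mining and Knowledge Discovery* 12, pp. 29–45, 2006.

[14] Y. Shen and S. Sanghavi, Iterative least trimmed squares for mixed linear regression, arXiv:1902.03653, 2019.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[16] J. A. Tropp, Greed is good: Algorithmic results for sparse approximation, *IEEE Transactions on Information Theory* 50, pp. 2231–2242, 2004.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[18] E. Yang, A. Lozano, and A. Aravkin, A general family of trimmed estimators for robust high-dimensional data analysis, arXiv:1605.08299, 2016.
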